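\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{contribution}{Contribution}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbf I}
\newcommand{\Nor}{\mathrm N}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Measure for Measure: Sharp Limits on the\\ Expressivity of Flow Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow policy computes an action by integrating an observation-dependent velocity field from a Gaussian seed. Pan et al.\ proved that if the ideal field is $L$-Lipschitz in the observation and the actions are $\kappa$-log-concave, then the policy is $L\sqrt{1+1/\kappa}$-Lipschitz. We show that, on average over the seed, strong log-concavity is unnecessary and the amplification is far smaller. For log-concave actions with Poincar\'e constant at most $P$, the root-mean-square sensitivity is at most $L\sqrt{9+\log(1+P)}$ in every dimension, even if the field is Lipschitz only in mean square. In the setting of Pan et al.\ one may take $P=1/\kappa$. The bound is optimal up to the additive constant $9$, and it extends to a class of multi-modal distributions. For the worst seed, we determine the best constant in the theorem of Pan et al.\ in closed form for every $\kappa>0$. For $N$ Euler steps and log-concave actions, the best constant is the $N$th harmonic number.
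\end{abstract}

\section{Introduction}

A generative control policy calls its network many times per action, while a regression policy calls it once. One might expect the extra computation to produce much steeper observation-to-action maps. Pan et al.\ \cite{pan} argue that it does not when actions are unimodal. Their Theorem~1 concerns the ideal flow field $b_t(x\mid o)$ of a $\kappa$-log-concave action distribution, and the policy $\pi(z,o)$ obtained by integrating it from a seed $z$. In operator or Frobenius norm, it states that
\begin{equation}\label{eq:pan}
\sup\|\nabla_o b_t(x\mid o)\|\le L
\quad\Longrightarrow\quad
\|\nabla_o\pi(z,o)\|\le L\sqrt{1+\kappa^{-1}}.
\end{equation}
Their formal statement (Theorem~2 there) contains a time-dependent weight. Integrating that weight, instead of maximizing it, already improves the factor in \eqref{eq:pan} to
\begin{equation}\label{eq:C0}
C_0(\kappa)=\int_0^1\frac{\dd t}{\sqrt{\kappa(1-t)^2+t^2}}
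=\frac{\arsinh(\kappa^{-1/2})+\arsinh(\kappa^{1/2})}{\sqrt{1+\kappa}}.
\end{equation}
We take $C_0$, which grows like $\frac12\log(1/\kappa)$ as $\kappa\to0$, as the bound to beat. Its form suggests three hypotheses:
\begin{itemize}\itemsep0pt
\item[H1.] Positive curvature $\kappa$ is needed to control the policy.
\item[H2.] The sensitivities picked up at different noise levels can add up at a typical seed.
\item[H3.] The field can contribute its full budget $L$, with the full weight in \eqref{eq:C0}, at all times.
\end{itemize}
We refute all three in answering the following question.
\begin{quote}
\emph{By how much can integration amplify the dependence of an ideal flow field on the observation?}
\end{quote}

\paragraph{Ideal fields are not arbitrary fields.}
A Gr\"onwall argument treats $\nabla_o b_t$ as an arbitrary forcing term. In an ideal flow, the fields at all times come from a single distribution, so their derivatives in $o$ constrain one another. Our improvements on \eqref{eq:C0} come from these constraints.

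\subsection{Contributions}

\begin{contribution}[\textbf{A sharp bound without curvature}, Section~\ref{sec:mean}]
For log-concave actions with Poincar\'e constant at most $P$, the largest mean-square amplification is $\log(1+P)+O(1)$. Thus $\kappa=0$ is allowed (H1). For small $\kappa>0$, the root-mean-square factor falls from order $\log(1/\kappa)$ to $\sqrt{\log(1/\kappa)}$ (H2).
\end{contribution}

\begin{contribution}[\textbf{The optimal worst-case constant}, Section~\ref{sec:worst}]
We find the smallest factor $C_\star(\kappa)$ for which \eqref{eq:pan} holds. It is strictly below $C_0(\kappa)$ for every $\kappa$ (H3), and $C_0/C_\star\to\infty$ as $\kappa\to\infty$.
\end{contribution}

\begin{contribution}[\textbf{Finitely many steps}, Section~\ref{sec:euler}]
We find the optimal factor for the $N$-step Euler policy over log-concave actions.
\end{contribution}

\paragraph{Takeaway.}
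For log-concave actions, a large root-mean-square amplification $K$ requires a Poincar\'e constant of order at least $e^{K^2}$.

\section{Preliminaries}

\paragraph{Flow policies.}
Given $o\in\R^m$, let $A\sim\rho(\cdot\mid o)$ be an action in $\R^d$, and let $Z\sim\Nor(0,\Id)$ be independent of it. The ideal field \cite{albergo,lipman,liu} is
\[
b_t(x\mid o)=\E[A-Z\mid I_t=x],\qquad I_t=tA+(1-t)Z.
\]
Let $\Phi_t(z,o)$ solve $\partial_t\Phi_t=b_t(\Phi_t\mid o)$ with $\Phi_0=z$. Then $\Phi_t(Z,o)$ has the law of $I_t$. The flow policy is $\pi=\Phi_1$, and the ideal regression policy is $\mu(o)=\E A$. The $N$-step Euler policy is $\pi_N(z,o)=x_N$, where $x_0=z$ and $x_{k+1}=x_k+N^{-1}b_{k/N}(x_k\mid o)$.

\paragraph{Action distributions.}
A density $e^{-V}$ is \emph{$\kappa$-log-concave} if $V(a)-\kappa|a|^2/2$ is convex, and \emph{log-concave} if this holds with $\kappa=0$. It has \emph{Poincar\'e constant} at most $P$ if $\Var f(A)\le P\,\E|\nabla f(A)|^2$ for all locally Lipschitz $f$. This implies $\Cov A\preceq P\Id$. By the Brascamp--Lieb inequality \cite{bl}, a $\kappa$-log-concave law with $\kappa>0$ has Poincar\'e constant at most $1/\kappa$. Every log-concave law has a finite Poincar\'e constant \cite{klartag}.

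\section{At a random seed, curvature is unnecessary}\label{sec:mean}

Our main result weakens both hypotheses of \eqref{eq:pan} and averages over the seed.

\begin{theorem}[Informal]\label{inf:mean}
Suppose that $\rho(\cdot\mid o)$ is log-concave with Poincar\'e constant at most $P$, and that $\E\|\nabla_o b_t(I_t\mid o)\|_F^2\le L^2$ for all $t$. Then
\[
\E\|\nabla_o\pi(Z,o)\|_F^2\le L^2\bigl(9+\log(1+P)\bigr).
\]
This is optimal up to the additive constant, even under the hypotheses of \eqref{eq:pan} with $\kappa=1/P$.
\end{theorem}

Appendix~\ref{app:upper} contains the formal statements and the upper bounds. Appendix~\ref{app:lower} contains the matching examples.

\paragraph{Why the noise levels do not add up.}
Let $s$ be the noise variance, and let $F(s)$ be the mean-square sensitivity of the rescaled flow at that level. The derivative of $F$ contains a cross term between the accumulated sensitivity and the new forcing. We compute this term exactly: it is the Fisher information $J(s)$ that $A+\sqrt sZ$ carries about $o$. Log-concavity then gives $-F'(s)\le J(s)\le L^2/s$. Each doubling of $s$ therefore adds $O(L^2)$ to the \emph{squared} sensitivity. An improved Poincar\'e inequality shows that all levels $s\gtrsim P$ together contribute only $O(L^2)$.

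\paragraph{What the weaker hypotheses allow.}
Exponential tails force $\kappa=0$ but leave $P$ finite. The family $\Nor(0,\sigma(o)^2)$ has $\nabla_o b_t$ linear in $x$, so \eqref{eq:pan} says nothing about it, while the mean-square hypothesis holds. The formal statement also covers some multi-modal laws, including Gaussian mixtures, at the cost of an explicit factor.

\paragraph{A bound in terms of the covariance.}
A log-concave law with $\Cov A\preceq\sigma^2\Id$ has $P\le C\sigma^2\log(d+1)$ by Klartag \cite{klartag}, and $P\le C\sigma^2$ by the recent proof of the KLS conjecture in the preprint \cite[Theorem~1.1]{bkl}. Here $C$ is universal. With the latter result, Theorem~\ref{inf:mean} gives the dimension-free bound $L^2(\log(1+\sigma^2)+O(1))$. Our proofs use neither result.

\section{At the worst seed, the optimal constants are explicit}

\subsection{Exact integration has a closed-form constant}\label{sec:worst}

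Define
\begin{equation}\label{eq:Cstar}
C_\star(\kappa)=\frac{\arsinh(\kappa^{-1/2})+\arsinh\tau+\tau\sqrt{1+\tau^2}}{\sqrt{1+\kappa}},
\qquad \tau=\frac{\sqrt{1+\kappa}-1}{\sqrt\kappa}.
\end{equation}

\begin{theorem}[Informal]\label{inf:worst}
Under the hypotheses of \eqref{eq:pan}, $\|\nabla_o\pi(z,o)\|\le C_\star(\kappa)L$. For every $\kappa>0$ and $d\ge2$, no smaller constant works.
\end{theorem}

As $\kappa\to0$, both $C_\star$ and $C_0$ equal $\frac12\log(4/\kappa)+o(1)$. In this regime the new information is the lower bound, which shows that averaging over the seed is essential in Theorem~\ref{inf:mean}. As $\kappa\to\infty$,
\[
C_\star(\kappa)\sim\frac{\sqrt2+\log(1+\sqrt2)}{\sqrt\kappa},
\qquad C_0(\kappa)\sim\frac{\log\kappa}{2\sqrt\kappa},
\qquad \sqrt{1+\kappa^{-1}}\to1.
\]
The gain arises because a bound on $\nabla_o b_t$ at an intermediate time forces a stronger bound at all earlier times.

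\subsection{Euler integration costs a harmonic number}\label{sec:euler}

\begin{theorem}[Informal]\label{inf:euler}
If the actions are log-concave and $\|\nabla_o b_t\|\le L$, then $\|\nabla_o\pi_N\|\le L\sum_{k=1}^N1/k$. No smaller constant works.
\end{theorem}

For the nine steps used in the experiments of \cite{pan}, the factor is below $2.83$, whatever the curvature, spread or dimension of the actions.

\section{Related Work}

\paragraph{Expressivity of flow policies.}
The closest result is that of Pan et al.\ \cite{pan}, which builds on a contraction estimate of Daniels \cite{daniels}. We start from the same variational equation. Hotegni et al.\ \cite{hotegni} bound observation sensitivity for generic Lipschitz fields by Gr\"onwall's inequality. Mazza et al.\ \cite{mazza} relate multi-modality to the Lipschitz constant in the seed.

\paragraph{Regularity and stability of the flow map.}
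The map $\pi(\cdot,o)$ is the heat-flow transport of Kim and Milman \cite{km}. Its regularity in the seed is studied in \cite{ms,steph}. Chewi, Pooladian and Zhang \cite{cpz} prove stability in the target with respect to relative Fisher information. Lemma~\ref{lem:mono} below is an infinitesimal, matrix-valued form of their Lemma~4.1. Chewi, Eichinger and Pooladian \cite{cep} obtain stability in relative entropy and, up to a logarithm, in $W_2$. Both papers bound the cross term by Cauchy--Schwarz, and integrating that inequality under our hypothesis on the field gives $C_0$. Both also assume a condition that makes the map Lipschitz in the seed, which excludes exponential tails.

\paragraph{Tools.}
Differentiating the kinetic energy of a curve of measures along a diffusion is in the spirit of Otto and Westdickenberg \cite{ow}. The second identity in Lemma~\ref{lem:energy} is a standard de Bruijn-type formula; see also \cite{kp}. The Gaussian case of Lemma~\ref{lem:poincare} is classical and was used in \cite{cfm}. Faster decay under Gaussian smoothing when moments match is studied in \cite{cnw}. The gap between a logarithmic worst case and its square root on average parallels Makarov's estimates for Bloch functions \cite{makarov}.

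\section{Discussion}

These results support the conclusion of Pan et al.\ that integration adds little observation sensitivity for log-concave actions, and they extend it beyond strong log-concavity. Since $C_\star(\kappa)\to0$ as $\kappa\to\infty$, they also show that a time-uniform bound on $\nabla_o b_t$ is very restrictive for nearly deterministic experts.

\paragraph{What remains open.}
We do not determine the additive constant in Theorem~\ref{inf:mean}, or the best constant in Theorem~\ref{inf:worst} when $d=1$. We make no sharpness claim for multi-modal laws. Like \eqref{eq:pan}, our theorems concern the ideal field and not a trained approximation.

\appendix

\section{Analysis of observation sensitivity}\label{app:upper}

\subsection{Formal statements of Theorems \ref{inf:mean}--\ref{inf:euler}}

Throughout, $\|\cdot\|$ is either the operator or the Frobenius norm, and $\nabla_o b$ is the partial derivative at fixed $x$. The following qualitative assumption is in force.

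\begin{assumption}\label{ass}
The functions $b$, $\nabla_x b$ and $\nabla_o b$ are continuous on $[0,1]\times\R^d\times\R^m$, and the flow exists on $[0,1]$. Locally uniformly in $o$, we have $\|\nabla_o b_t(x\mid o)\|\le C(1+|x|)^k$ for some $C$ and $k$.
\end{assumption}

The first sentence is the regularity implicit in the variational equation of \cite{pan}. The second holds with $k=0$ under \eqref{eq:pan}. Neither $C$ nor $k$ enters our bounds.

\begin{definition}[Defect]
Let $p_s(\cdot\mid o)$ be the density of $Y_s=A+\sqrt sZ$, and let $H_s=-\nabla_y^2\log p_s$. The family has \emph{defect at most $\Theta$} if $H_s(y\mid o)\succeq-\theta(s)\Id$ for all $s,y,o$, where $\theta:(0,\infty)\to[0,\infty)$ is continuous and $\int_0^\infty\theta\le\Theta$.
\end{definition}

Log-concave families have defect $0$. Mixtures of $\Nor(x,\sigma^2\Id)$ with centers $x$ in a ball of radius $R$ have defect at most $R^2/\sigma^2$, by \eqref{eq:tweedie} below applied to the law of the centers. Their Poincar\'e constant is at most $\sigma^2e^{4R^2/\sigma^2}$ \cite{bgmz}.

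\begin{theorem}\label{thm:mean}
\emph{(a)} Suppose that every $\rho(\cdot\mid o)$ has Poincar\'e constant at most $P$, and that the family has defect at most $\Theta<\infty$. At any $o$ for which $\sup_t\E\|\nabla_o b_t(I_t\mid o)\|_F^2\le L^2$,
\[
\E\|\nabla_o\pi(Z,o)\|_F^2\le e^{\Theta}L^2\bigl(9+\log(1+P)\bigr).
\]
\emph{(b)} For all $P,L>0$ there is a $(1/P)$-log-concave family, with $d=1$ and some finite $m$, such that $\|\nabla_o b\|_F\le L$ everywhere and $\E\|\nabla_o\pi(Z,0)\|_F^2\ge L^2(\log(1+P)-2)$.
\end{theorem}

\begin{theorem}\label{thm:worst}
\emph{(a)} Suppose that every $\rho(\cdot\mid o)$ is $\kappa$-log-concave with $\kappa>0$, and that $\|\nabla_o b\|\le L$ everywhere. Then $\|\nabla_o\pi(z,o)\|\le C_\star(\kappa)L$ for all $z,o$. Moreover, $C_\star(\kappa)<C_0(\kappa)$.

\emph{(b)} For every $\kappa>0$ and $d\ge2$, the constant $C_\star(\kappa)$ is optimal, already for $m=1$.
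\end{theorem}

\begin{theorem}\label{thm:euler}
\emph{(a)} Suppose that every $\rho(\cdot\mid o)$ is log-concave, and that $\|\nabla_o b\|\le L$ everywhere. Then $\|\nabla_o\pi_N(z,o)\|\le L\sum_{k=1}^N1/k$ for all $z,o$.

\emph{(b)} For every $N$, this constant is optimal, already for $d=m=1$ and $z=0$.
\end{theorem}

\begin{remark}[Operator norm]
Suppose in Theorem~\ref{thm:mean}(a) that we only have $\E|\nabla_o b_t(I_t\mid o)\xi|^2\le L^2$ for all $t$, all $o$ and all unit vectors $\xi$. Restricting $o$ to a line and integrating gives
\[
\E|\pi(Z,o)-\pi(Z,o')|^2\le e^\Theta L^2\bigl(9+\log(1+P)\bigr)|o-o'|^2.
\]
\end{remark}

\begin{remark}[Nonsmooth densities]
Regularity at $t=1$ is used only to take a final limit. If Assumption~\ref{ass} holds only on compact subintervals of $[0,1)$, the same proofs bound the derivative of $\Phi_t/t$ as $t\uparrow1$. Integrating in $o$ before taking the limit gives the finite-difference forms of Theorems~\ref{thm:mean}(a) and~\ref{thm:worst}(a) for $\pi=\lim_{t\uparrow1}\Phi_t$.
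\end{remark}

\subsection{Supporting lemmas}

We first reparameterize the flow by the noise variance. Put
\[
s=\Bigl(\frac{1-t}{t}\Bigr)^2,\quad \ell(s)=\frac1{s+\sqrt s},\quad
y_s=\frac{\Phi_t}{t},\quad U_s=\nabla_o y_s,\quad G_s=\nabla_o\nabla_y\log p_s.
\]
Both $U_s$ and $G_s$ are $d\times m$ matrices, and $y_s(Z,o)\sim p_s(\cdot\mid o)$. For a function $f:\R^d\to\R^m$, the columns of $\nabla f$ are the gradients of its components. Differentiating the Gaussian convolution gives Tweedie's formulas
\begin{equation}\label{eq:tweedie}
\nabla\log p_s(y)=\frac{\E[A\mid Y_s=y]-y}{s}=-\frac{\E[Z\mid Y_s=y]}{\sqrt s},
\qquad H_s(y)=\frac{\Id}{s}-\frac{\Cov(A\mid Y_s=y)}{s^2}.
\end{equation}

\begin{lemma}\label{lem:coords}
For $0<t<1$ and $x=ty$,
\begin{gather}
G_s(y)=\ell(s)\nabla_o b_t(x),\label{eq:G}\\
\nabla_x b_t(x)=\frac1t\Bigl(\Id-\frac{H_s(y)}{\ell(s)}\Bigr)
=-\frac{\Id}{1-t}+\frac{t\Cov(A\mid I_t=x)}{(1-t)^3},\label{eq:Db}\\
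\partial_s y_s=-\tfrac12\nabla\log p_s(y_s),\qquad
\partial_sU_s=\tfrac12H_s(y_s)U_s-\tfrac12G_s(y_s).\label{eq:ode}
\end{gather}
Moreover, $U_0=\nabla_o\pi$, and $U_s\to\nabla_o\mu$ as $s\to\infty$.
\end{lemma}

\begin{proof}
Since $I_t=tY_s$, \eqref{eq:tweedie} gives $b_t(ty)=y+\nabla\log p_s(y)/\ell(s)$. Differentiating yields \eqref{eq:G} and \eqref{eq:Db}. We also get $\partial_t(\Phi_t/t)=\nabla\log p_s(y_s)/(t\ell(s))$. As $\mathrm ds/\mathrm dt=-2/(t\ell(s))$, this gives \eqref{eq:ode}. Finally, $\nabla_o\Phi_0=0$ and $b_0(x\mid o)=\mu(o)-x$, so $\nabla_o\Phi_t/t\to\nabla_o\mu$ as $t\to0$.
\end{proof}

The next lemma justifies the differentiations and limits under expectations below. Its hypotheses hold in both Theorem~\ref{thm:mean} and Theorem~\ref{thm:worst}, and we assume them for the rest of this subsection.

\begin{lemma}\label{lem:growth}
Suppose that the family has Poincar\'e constant at most $P$ and defect at most $\Theta<\infty$. The following hold locally uniformly in $o$.
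\begin{enumerate}\itemsep0pt
\item[(i)] The function $h_s=\nabla_o\log p_s$ exists, $\nabla_yh_s=G_s$, and $h_sp_s$ solves the heat equation $\partial_su=\frac12\Delta u$. Locally uniformly in $s>0$, we have $p_s(y)\le Ce^{-c|y|}$, and $h_s$, $G_s$, $\nabla\log p_s$ and $H_s$ grow at most polynomially.
\item[(ii)] Both $\sup_t|\Phi_t(z,o)|$ and $\sup_s\|U_s(z,o)\|$ grow at most polynomially in $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants in this proof may depend on $d$ and on the family. A Poincar\'e inequality implies exponential concentration about the mean \cite{gm}. Since $\mu$ is continuous, $\E e^{c|A|}\le C$ locally uniformly in $o$.

(i) The moment bound gives $p_s(y)\le Ce^{-c|y|}$, and Jensen's inequality bounds $p_s(0)$ from below. The function
\[
W(y,o)=\log\frac{p_s(y\mid o)}{p_s(0\mid o)}=\int_0^1y\cdot\nabla\log p_s(uy\mid o)\dd u
\]
is $C^1$ in $o$ with polynomially growing derivative, by \eqref{eq:G}. We may therefore differentiate $p_s=e^W/\int e^W$ in $o$. This proves existence and growth of $h_s$, and $\nabla_yh_s=G_s$. Differentiating $p_s=p_u*\Nor(0,(s-u)\Id)$ in $o$ gives the heat equation. The remaining bounds follow from $-\theta(s)\Id\preceq H_s\preceq\Id/s$.

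(ii) Given $I_t=x$, the law of $A$ is $\rho$ reweighted by $\exp\bigl((t\,a\cdot x-t^2|a|^2/2)/(1-t)^2\bigr)$. If $t(1+|x|)\le c_1$ with $c_1$ small, this weight is at most $e^{c|a|/2}$, and its mean is bounded below by Jensen's inequality. In that region the conditional second moment is bounded, so $|b_t(x)|\le C(1+|x|)$ and $\|\nabla_xb_t(x)\|\le C$. Let $t_z=c_2/(1+|z|)$ with $c_2$ small. By Gr\"onwall's inequality the trajectory stays in the region for $t\le t_z$, and there
\[
1+|\Phi_t(z)|\le2(1+|z|),\qquad \|\nabla_o\Phi_t(z)\|\le Ct(1+|z|)^k.
\]
As $s$ decreases, the flow of $y_s$ in \eqref{eq:ode} expands distances by at most $e^{\Theta/2}$. Hence, for $t\ge t_z$,
\begin{align*}
|\Phi_t(z)-\Phi_t(0)|&\le e^{\Theta/2}\,|\Phi_{t_z}(z)-\Phi_{t_z}(0)|/t_z,\\
\|U_s(z)\|&\le e^{\Theta/2}\Bigl(\frac{\|\nabla_o\Phi_{t_z}(z)\|}{t_z}+\int_{t_z}^1\|\nabla_ob_u(\Phi_u(z))\|\frac{\dd u}{u}\Bigr).
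\end{align*}
The trajectory from the seed $0$ is bounded, so both bounds are polynomial in $|z|$.
\end{proof}

We now compute the cross term. Fix $o$ and a matrix $B\in\R^{d\times m}$, and define
\[
h_s^B=h_s+B^\top\nabla\log p_s,\qquad
F_B(s)=\E\|U_s(Z)-B\|_F^2,\qquad J_B(s)=\E|h_s^B(Y_s)|^2.
\]
Thus $J_0$ is the trace of the Fisher information about $o$. The matrix $B$ lets us subtract a translation of the action distribution.

\begin{lemma}[Energy identity]\label{lem:energy}
For $s>0$,
\begin{align}
F_B'(s)&=\E\bigl\langle U_s-B,\,H_s(y_s)(U_s-B)\bigr\rangle_F-J_B(s),\label{eq:energy}\\
J_B'(s)&=-\E\|\nabla h_s^B(Y_s)\|_F^2.\label{eq:debruijn}
\end{align}
\end{lemma}

\begin{proof}
Let $f:\R^d\to\R$ be $C^1$, with $f$ and $\nabla f$ of polynomial growth. Differentiating the identity $\E f(y_s(Z,o))=\int fp_s(\cdot\mid o)$ in $o_j$ gives
\[
\E[\nabla f(y_s)\cdot U_se_j]=\E[f(Y_s)\,h_{s,j}(Y_s)].
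\]
Integration by parts gives $\E\nabla f(Y_s)=-\E[f(Y_s)\nabla\log p_s(Y_s)]$. Therefore
\[
\E[\nabla f(y_s)\cdot(U_s-B)e_j]=\E[f(Y_s)\,h^B_{s,j}(Y_s)].
\]
Take $f=h^B_{s,j}$, frozen at the given $o$, and sum over $j$. This yields
\begin{equation}\label{eq:cross}
\E\langle U_s-B,\nabla h_s^B(y_s)\rangle_F=J_B(s).
\end{equation}
Since $\nabla h_s^B=G_s-H_sB$, equation \eqref{eq:ode} reads $2\partial_s(U_s-B)=H_s(U_s-B)-\nabla h_s^B$. Pairing with $U_s-B$ and using \eqref{eq:cross} proves \eqref{eq:energy}.

Both $p_s$ and $h_s^Bp_s=h_sp_s+B^\top\nabla p_s$ solve the heat equation. By the product rule,
\[
(\partial_s-\tfrac12\Delta)\bigl(|h_s^B|^2p_s\bigr)=-\|\nabla h_s^B\|_F^2\,p_s.
\]
Integrate against a smooth cutoff $\chi(y/R)$, over a compact interval of $s$. After moving $\Delta$ onto the cutoff, its contribution is $O(R^{-2})$. Letting $R\to\infty$ proves \eqref{eq:debruijn}.
\end{proof}

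At large noise, $J_0(s)$ may decay only like $1/s$, which is not integrable. The next lemma doubles the decay exponent once the motion of the mean is removed.

\begin{lemma}\label{lem:poincare}
Let $f$ be $C^1$, with $f$ and $\nabla f$ of polynomial growth, and suppose $\E f(Y_s)=0$. Put $D=\E|\nabla f(Y_s)|^2$. Then $\E f(Y_s)^2\le(s+P)D$. If also $\E[f(Y_s)Y_s]=0$, then
\[
\E f(Y_s)^2\le\frac{s+3P}{2}\,D.
\]
\end{lemma}

\begin{proof}
Let $\bar f(a)=\E f(a+\sqrt sZ)$ and $n_k=\E|\nabla^k\bar f(A)|^2$, with the Euclidean norm on tensors. The Hermite expansion in $Z$, conditionally on $A$, gives
\[
\E f(Y_s)^2=\sum_{k\ge0}\frac{s^kn_k}{k!},\qquad D=\sum_{k\ge1}\frac{s^{k-1}n_k}{(k-1)!}.
\]
The Poincar\'e inequality for $A$ gives $n_0\le Pn_1$, and the first claim follows. Using $k!\ge2(k-1)!$ for $k\ge2$, we also get
\begin{equation}\label{eq:hermite}
\E f(Y_s)^2\le\frac s2D+\Bigl(P+\frac s2\Bigr)n_1.
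\end{equation}
It therefore suffices to show that $\max(s,P)\,n_1\le PD$. For $s\le P$ this follows from $n_1\le D$.

Let $s>P$. Gaussian integration by parts turns the extra hypothesis into $s\,\E\nabla\bar f(A)=-\Cov(A,\bar f(A))$. Hence $s^2|\E\nabla\bar f(A)|^2\le Pn_0\le P^2n_1$. The Poincar\'e inequality for the components of $\nabla\bar f$ now gives $n_1\le(P/s)^2n_1+Pn_2$. Consequently,
\[
D\ge n_1+sn_2\ge\Bigl(1+\frac sP-\frac Ps\Bigr)n_1\ge\frac sP\,n_1.\qedhere
\]
\end{proof}

For the worst seed we need a pointwise relation between noise levels; compare \cite[Lemma~4.1]{cpz}.

\begin{lemma}\label{lem:mono}
Suppose that $\rho(\cdot\mid o)$ is $(1/v)$-log-concave. Then $H_s\succeq\Id/(v+s)$, and the function $s\mapsto(v+s)\sup_y\|G_s(y)\|$ is nonincreasing.
\end{lemma}

\begin{proof}
The law of $A$ given $Y_s$ is $(1/v+1/s)$-log-concave, so its covariance is at most $\frac{vs}{v+s}\Id$. The first claim follows from \eqref{eq:tweedie}.

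Fix $y$ and $0<u<s$. Let $X$ have the density $\nu(x)\propto p_u(x\mid o)e^{-|x-y|^2/(2(s-u))}$. Tweedie's formula for $p_s=p_u*\Nor(0,(s-u)\Id)$ gives $\nabla\log p_s(y)=(\E_\nu X-y)/(s-u)$. Differentiating in $o$ in a direction $\xi$ yields
\[
G_s(y)\xi=\frac{\Cov_\nu(X,\,h_u(X)\cdot\xi)}{s-u}.
\]
By the first claim, $\nu$ is $\lambda$-log-concave with $\lambda=\frac1{v+u}+\frac1{s-u}$. The Cauchy--Schwarz and Brascamp--Lieb inequalities give $|\Cov_\nu(X,f)|^2\le\lambda^{-1}\Var_\nu f\le\lambda^{-2}\E_\nu|\nabla f|^2$. Since $\lambda(s-u)=\frac{v+s}{v+u}$, we obtain
\[
(v+s)^2|G_s(y)\xi|^2\le(v+u)^2\,\E_\nu|G_u(X)\xi|^2.
\]
Maximize over unit $\xi$ for the operator norm, or sum over an orthonormal basis for the Frobenius norm.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mean}(a)}

Set $B=\nabla_o\mu(o)$ and $S=12P$. The hypothesis at $t=0$ says that $\|B\|_F\le L$.

\paragraph{Fisher information.}
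By \eqref{eq:G}, $\E\|G_s(Y_s)\|_F^2\le L^2\ell(s)^2$. Since $\E h_s(Y_s)=0$, Lemma~\ref{lem:poincare} gives $J_0(s)\le(s+P)L^2\ell(s)^2$, which tends to $0$ as $s\to\infty$. Now \eqref{eq:debruijn} and the inequality $\ell^2\le-\ell'$ give
\begin{equation}\label{eq:J0}
J_0(s)=\int_s^\infty\E\|G_u(Y_u)\|_F^2\dd u\le L^2\ell(s).
\end{equation}

\paragraph{Large noise.}
Differentiating $\E Y_s=\mu(o)$ gives $\E[Y_sh_s^\top]=B$. Integration by parts gives $\E[Y_s(\nabla\log p_s)^\top]=-\Id$. Hence each component of $h_s^B$ is centered and orthogonal to $Y_s$. Lemma~\ref{lem:poincare} and \eqref{eq:debruijn} give $J_B'\le-2J_B/(s+3P)$, so $(s+3P)^2J_B(s)$ is nonincreasing.

By \eqref{eq:tweedie} and Jensen's inequality, $\E|B^\top\nabla\log p_S(Y_S)|^2\le L^2/S$. Together with \eqref{eq:J0}, this gives $J_B(S)\le4L^2/S$. Therefore
\[
\int_S^\infty J_B(s)\dd s\le(S+3P)J_B(S)\le5L^2.
\]
Lemmas~\ref{lem:coords} and~\ref{lem:growth} give $F_B(s)\to0$ as $s\to\infty$, by dominated convergence. By \eqref{eq:energy}, $-F_B'\le\theta F_B+J_B$. Thus $F_B(S)\le5L^2\exp(\int_S^\infty\theta)$. Since $\E U_S=\nabla_o\E y_S=B$, we conclude that
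\[
F_0(S)=F_B(S)+\|B\|_F^2\le6L^2\exp\Bigl(\int_S^\infty\theta\Bigr).
\]

\paragraph{Small noise.}
By \eqref{eq:energy} and \eqref{eq:J0}, $-F_0'\le\theta F_0+L^2\ell$. For $0<s\le S$ it follows that
\[
F_0(s)\le e^\Theta L^2\Bigl(6+\int_0^S\ell\Bigr)=e^\Theta L^2\Bigl(6+2\log\bigl(1+\sqrt{12P}\bigr)\Bigr).
\]
We have $(1+\sqrt{12P})^2\le13(1+P)$ and $\log13<3$. Letting $s\to0$ completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:worst}(a)}

Let $v=1/\kappa$. Let $\Lambda_s$ be the propagator of $\partial_sU=\frac12H_s(y_s)U$ from level $s$ down to level $0$. Since $H_s\succeq\Id/(v+s)$, we have $\|\Lambda_s\|_{\mathrm{op}}\le\sqrt{v/(v+s)}$. As $U_s$ is bounded, $\Lambda_sU_s\to0$ when $s\to\infty$. Variation of constants in \eqref{eq:ode} therefore gives
\begin{equation}\label{eq:duhamel}
\nabla_o\pi=\frac12\int_0^\infty\Lambda_sG_s(y_s)\dd s.
\end{equation}
By \eqref{eq:G} and Lemma~\ref{lem:mono}, $(v+s)\|G_s\|\le L(v+u)\ell(u)$ for all $0<u\le s$. Hence $\|\nabla_o\pi\|/L$ is at most
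\begin{equation}\label{eq:integral}
\frac12\int_0^\infty\frac{\sqrt v}{(v+s)^{3/2}}\,\min_{0<u\le s}\bigl[(v+u)\ell(u)\bigr]\dd s.
\end{equation}

To evaluate this integral, write $\sqrt v=\tan\alpha$ and $\sqrt s=\sqrt v\tan\varphi$, with $\alpha,\varphi\in(0,\pi/2)$. Then
\[
\frac{\sqrt v\dd s}{2(v+s)^{3/2}}=\sin\varphi\dd\varphi,\qquad
(v+s)\ell(s)=\frac{\sin\alpha}{\sin\varphi\cos(\varphi-\alpha)}.
\]
The last denominator equals $\frac12(\sin(2\varphi-\alpha)+\sin\alpha)$. Put $\beta=\pi/4-\alpha/2$. The denominator increases up to $\varphi_*=\alpha+\beta=\pi/2-\beta$, where it equals $\cos^2\beta$, and then strictly decreases. So \eqref{eq:integral} equals
\[
\sin\alpha\Bigl(\int_0^{\varphi_*}\frac{\dd\varphi}{\cos(\varphi-\alpha)}+\frac{\cos\varphi_*}{\cos^2\beta}\Bigr)
=\sin\alpha\Bigl(\arsinh\tan\alpha+\arsinh\tan\beta+\frac{\tan\beta}{\cos\beta}\Bigr).
\]
This is $C_\star(\kappa)$, because $\sin\alpha=(1+\kappa)^{-1/2}$ and $\tan\beta=\sec\alpha-\tan\alpha=\tau$. Replacing the minimum in \eqref{eq:integral} by its value at $u=s$ strictly increases the integral, to $\sin\alpha\int_0^{\pi/2}\sec(\varphi-\alpha)\dd\varphi=C_0(\kappa)$.\qed

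\subsection{Proof of Theorem \ref{thm:euler}(a)}

The matrices $M_k=\nabla_ox_k$ satisfy $M_0=0$ and
\begin{equation}\label{eq:recursion}
M_{k+1}=\bigl(\Id+N^{-1}\nabla_xb_{k/N}(x_k)\bigr)M_k+N^{-1}\nabla_ob_{k/N}(x_k).
\end{equation}
Log-concavity gives $H_s\succeq0$. By \eqref{eq:Db}, $\nabla_xb_t$ is symmetric with spectrum in $[-1/(1-t),1/t]$. For $1\le k<N$, the matrix multiplying $M_k$ thus has spectrum in $[0,1+1/k]$. Hence
\[
\|M_1\|\le\frac LN,\qquad \frac{\|M_{k+1}\|}{k+1}\le\frac{\|M_k\|}{k}+\frac{L}{N(k+1)}.
\]
Summing over $k$ gives the claim.\qed

\section{Optimality of the bounds}\label{app:lower}

\subsection{Supporting lemmas}

A lower bound must use the ideal field of an actual family of distributions. All our examples are small perturbations of a Gaussian. Fix $v>0$, and write
\[
T_qf(x)=\E f(x+\sqrt qZ),\qquad w(q)=\frac1{q+\sqrt{q-q^2/v}}\quad(0<q\le v).
\]
Note that $w\ge\ell$. To a time $t$ we associate
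\[
\gamma_t=(1-t)^2+vt^2,\qquad \zeta=\sqrt{\frac v{v+s}},\qquad q=\frac{v(1-t)^2}{\gamma_t}=\frac{vs}{v+s}=v(1-\zeta^2).
\]
Direct substitution shows that
\begin{equation}\label{eq:w}
w(q)=\frac{1-t}{q}=\frac{\ell(s)}{\zeta^2},\qquad
\frac{\mathrm dq}{\mathrm ds}=\zeta^4,\qquad \frac{\mathrm d\zeta}{\mathrm ds}=-\frac{\zeta^3}{2v}.
\end{equation}
Call $\psi:\R^d\to\R^m$ \emph{admissible} if it is smooth, it and each of its derivatives are bounded, and $\|T_q\nabla\psi(x)\|_F\le w(q)$ for all $x$ and all $q\in(0,v]$.

\begin{lemma}\label{lem:family}
Let $\psi$ be admissible and $0<\delta<1/v$. There is a $(1/v-\delta)$-log-concave family satisfying Assumption~\ref{ass}, with $\|\nabla_ob\|_F\le1+\delta$ everywhere and $\rho(\cdot\mid0)=\Nor(0,v\Id)$, such that
\begin{equation}\label{eq:family}
\nabla_ob_t(x\mid0)=\frac{T_q\nabla\psi(vtx/\gamma_t)}{w(q)},\qquad
\nabla_o\pi(z,0)=v\int_0^1T_{v(1-\zeta^2)}\nabla\psi(\sqrt v\,\zeta z)\dd\zeta.
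\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde o_j=\varepsilon\sin(o_j/\varepsilon)$ and $\rho(a\mid o)\propto\exp(-|a|^2/(2v)+\tilde o\cdot\psi(a))$. For small $\varepsilon$, this family is $(1/v-\delta)$-log-concave. Given $I_t=x$, the law of $A$ is $\Nor(\bar a,q\Id)$ reweighted by $e^{\tilde o\cdot\psi}$, where $\bar a=vtx/\gamma_t$. Gaussian integration by parts in $b_t=(\E[A\mid I_t=x]-x)/(1-t)$ gives
\begin{equation}\label{eq:explicit}
b_t(x\mid o)=\frac{vt+t-1}{\gamma_t}\,x+\frac{v(1-t)}{\gamma_t}\,
\frac{T_q(e^{\tilde o\cdot\psi}\nabla\psi)(\bar a)}{T_q(e^{\tilde o\cdot\psi})(\bar a)}\,\tilde o.
\end{equation}
This field satisfies Assumption~\ref{ass}. The factor $v(1-t)/\gamma_t=1/w(q)$ is bounded. Since $\psi$ and $\nabla\psi$ are bounded,
\[
\nabla_ob_t(x\mid o)=\frac{T_q\nabla\psi(\bar a)+O(\varepsilon)}{w(q)}\,\nabla_o\tilde o
\]
uniformly in $(t,x,o)$, with no error at $o=0$. As $\|\nabla_o\tilde o\|_{\mathrm{op}}\le1$, this proves the bound on $\nabla_ob$ for small $\varepsilon$, and the first formula in \eqref{eq:family}.

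At $o=0$ we have $y_s=\sqrt{v+s}\,z$, $\Lambda_s=\zeta\Id$ and $G_s(y)=\zeta^2T_q\nabla\psi(\zeta^2y)$. The second formula follows from \eqref{eq:duhamel} and \eqref{eq:w}.
\end{proof}

Rescaling $o$ multiplies $\nabla_ob$ and $\nabla_o\pi$ by the same factor, so only their ratio matters below.

\begin{lemma}\label{lem:cm}
Each of $\ell$ and $\ell^2$ is a pointwise limit on $(0,\infty)$ of finite sums $\sum_j\lambda_je^{-r_jq}$, with $\lambda_j,r_j>0$, that lie below it.
\end{lemma}

\begin{proof}
The function $q^{-1/2}$ is completely monotone. So is $(1+\sqrt q)^{-1}$, being a completely monotone function of a Bernstein function. Their product $\ell$ and its square are therefore completely monotone. By Bernstein's theorem, each has the form $\int_{[0,\infty)}e^{-rq}\,\nu(\mathrm dr)$ for a positive measure $\nu$; see \cite[Chapters~1 and~3]{ssv} for these facts. Restrict $\nu$ to $[0,n]$, round $r$ up to a positive multiple of $1/n$, and let $n\to\infty$.
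\end{proof}

\subsection{Proof of Theorem \ref{thm:mean}(b)}

Let $d=1$ and $v<P$. Take $f(q)=\sum_j\lambda_je^{-\omega_j^2q}\le\ell(q)^2$ from Lemma~\ref{lem:cm}. For each $j$, give $\psi$ the two components
\[
\sqrt{\lambda_j}\,\omega_j^{-1}\sin(\omega_ja)\quad\text{and}\quad\sqrt{\lambda_j}\,\omega_j^{-1}\cos(\omega_ja).
\]
Then $\|T_q\nabla\psi(x)\|_F^2=f(q)$ for every $x$, so $\psi$ is admissible. Apply Lemma~\ref{lem:family} with $\delta\le1/v-1/P$.

At $o=0$ we have $\|G_s\|_F^2=\zeta^4f(q)$. By \eqref{eq:w} and the equality in \eqref{eq:J0}, $J_0(s)=\int_q^vf$. Since $H_s=1/(v+s)$, identity \eqref{eq:energy} becomes $(F_0/(v+s))'=-J_0/(v+s)$. As $F_0$ is bounded, we get
\[
F_0(0)=\int_0^\infty\zeta^2J_0(s)\dd s\ge\int_0^\infty\zeta^4J_0(s)\dd s=\int_0^vqf(q)\dd q.
\]
As $f\to\ell^2$ and $v\uparrow P$, the right side tends to
\[
\int_0^P\frac{\dd q}{(1+\sqrt q)^2}=2\log(1+\sqrt P)-\frac{2\sqrt P}{1+\sqrt P}>\log(1+P)-2.
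\]
The inequality is strict, so $F_0(0)/(1+\delta)^2\ge\log(1+P)-2$ for suitable $f$, $v$ and $\delta$.\qed

\subsection{Proof of Theorem \ref{thm:worst}(b)}

We use the second action coordinate as a clock. Along the chosen trajectory, it selects the oscillation in the first coordinate that is extremal at the current noise level.

\paragraph{One oscillation per noise level.}
Let $v<1/\kappa$ and $\bar w(q)=\min_{0<q'\le q}w(q')$. By \eqref{eq:w}, formula \eqref{eq:integral} reads
\begin{equation}\label{eq:Cw}
C_\star(1/v)=v\int_0^1\bar w(q)\dd\zeta,\qquad q=v(1-\zeta^2).
\end{equation}
Let $\mathcal F$ be the set of functions $f(q)=\lambda e^{-\omega^2q/2}$ with $\lambda,\omega>0$ and $f\le w$ on $(0,v]$. We claim that $\sup_{f\in\mathcal F}f(q_0)\ge\bar w(q_0)$ for every $q_0\in(0,v)$. Indeed, $1/w$ is positive and concave, so $\log w$ is convex. If $w'(q_0)<0$, exponentiate the tangent line to $\log w$ at $q_0$. Otherwise $\bar w(q_0)=\min w>0$, and we take $\lambda=\min w$ and let $\omega\downarrow0$.

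\paragraph{Patching the oscillations together.}
Fix $\eta\in(0,1/2)$. By the claim and compactness, $[\eta,1-\eta]$ is covered by finitely many open subintervals of $(0,1)$, on the $j$th of which some $f_j(q)=\lambda_je^{-\omega_j^2q/2}$ in $\mathcal F$ satisfies
\[
f_j\bigl(v(1-\zeta^2)\bigr)\ge(1-\eta)\,\bar w\bigl(v(1-\zeta^2)\bigr).
\]
Choose smooth $\chi_j\ge0$, compactly supported in these intervals, with $\sum_j\chi_j\le1$ and with equality on $[\eta,1-\eta]$. For $R>0$ define
\[
\psi_R(a)=\sum_j\chi_j(a_2/R)\,\lambda_j\omega_j^{-1}\sin(\omega_ja_1).
\]
Then $|\partial_2\psi_R|=O(1/R)$ uniformly, and
\[
T_q\partial_1\psi_R(x)=\sum_j\E\Bigl[\chi_j\Bigl(\frac{x_2+\sqrt qZ_2}{R}\Bigr)\Bigr]f_j(q)\cos(\omega_jx_1).
\]
The last sum is at most $w(q)$ in absolute value. Since $\min w>0$, the function $\psi_R/(1+C/R)$ is admissible for some $C$ independent of $R$.

\paragraph{Evaluating the policy.}
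Apply Lemma~\ref{lem:family} to this function with $\delta\le1/v-\kappa$, and take the seed $z=Re_2/\sqrt v$. The argument in the second formula of \eqref{eq:family} is then $\zeta Re_2$, where every cosine equals $1$. By dominated convergence, as $R\to\infty$ the first component of $\nabla_o\pi(z,0)$ tends to
\[
v\int_0^1\sum_j\chi_j(\zeta)f_j(q)\dd\zeta\ \ge\ (1-\eta)\,v\int_\eta^{1-\eta}\bar w(q)\dd\zeta.
\]
Let $\eta,\delta\to0$, and then $v\uparrow1/\kappa$. By \eqref{eq:Cw} and the continuity of $C_\star$, no constant below $C_\star(\kappa)$ is valid. The two matrix norms agree here because $m=1$.\qed

\subsection{Proof of Theorem \ref{thm:euler}(b)}

Let $d=m=1$. Take $f(q)=\sum_j\lambda_je^{-\omega_j^2q/2}\le\ell(q)$ from Lemma~\ref{lem:cm}. The function $\psi(a)=\sum_j\lambda_j\omega_j^{-1}\sin(\omega_ja)$ is admissible, since $|T_q\psi'|\le T_q\psi'(0)=f(q)$. For the family of Lemma~\ref{lem:family}, all Euler iterates vanish at $z=0$ and $o=0$. By \eqref{eq:family} and \eqref{eq:explicit},
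\[
\partial_ob_t(0\mid0)=\frac{f(q)}{w(q)},\qquad\partial_xb_t(0\mid0)=\frac{vt+t-1}{\gamma_t}.
\]
Let $f\to\ell$, and then $v\to\infty$ with $\delta<1/v$. For fixed $t\in(0,1)$ we have $q\to s$, so the two derivatives tend to $1$ and $1/t$. For $t=0$ we have $q=v$ and $\ell(v)/w(v)=v\ell(v)\to1$. In the limit, \eqref{eq:recursion} becomes $M_1=1/N$ and $M_{k+1}=(1+1/k)M_k+1/N$. Its solution is $M_N=\sum_{k=1}^N1/k$.\qed

\end{document}
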